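# Level Density and Conductance of the Gaussian Andreev Dot from One Uniform Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** One elementary argument is shown to give both the mean level density near zero energy and the mean conductance of the Gaussian random-matrix model of an Andreev quantum dot (class C), in the limit of large matrices. Eliminating a single basis state shows that the reflection amplitude of an ideal probe has a uniform quaternionic phase. Both quantities then follow from the equation $D'+D=1$. For a fixed number $M$ of channels of equal transparency $T$, the conductance tends to $MT-1+T+(1-T)^{M+1}$ in units of $2e^2/h$. This is the weak-localization formula of Altland and Zirnbauer with an explicit remainder. The proof uses no diagrams, no Poisson kernel, and no asymptotics of special functions.

---

The Wigner-Dyson ensembles describe spectra in which no energy is special. Contact with a superconductor singles out the Fermi energy, since it pairs every level $E$ with a level $-E$. Altland and Zirnbauer [1,2] introduced the ensemble, now called class C, that describes a chaotic dot with this symmetry in a magnetic field. They found a dip in the density of states and a negative correction to the tunnel conductance, and attributed the second effect to the first. The dip was derived from a Fermi gas and the correction from diagrams. This letter proves both by computing one number, the mean reflection probability of an ideal probe.

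The model is the ensemble of Hermitian $2N\times2N$ matrices with

$$
\mathcal H=-\mathcal C\mathcal H^{\rm T}\mathcal C^{-1},\qquad 
\mathcal C=\begin{pmatrix}0&\mathbf 1\\-\mathbf 1&0\end{pmatrix},\tag{1}
$$

and weight $\exp(-{\rm Tr}\,\mathcal H^2/4v^2)$ [3]. Put $\lambda=v\sqrt{2N}$ and $\delta=\pi\lambda/2N$. A lead with $M$ channels is attached by a $2N\times2M$ matrix $W={\rm diag}(W_0,\overline{W_0})$ with $W^\dagger W=\gamma\mathbf 1$, $\gamma>0$. The scattering matrix and the conductance are

$$
S=\mathbf 1-2iW^\dagger(iWW^\dagger-\mathcal H)^{-1}W,\qquad 
g=\frac{4e^2}{h}\,{\rm Tr}\,S_{\rm hp}^\dagger S_{\rm hp},\tag{2}
$$

where $S_{\rm hp}$ is the block that converts particles into holes. The transparency is $T=4\lambda\gamma/(\lambda+\gamma)^2$.

We prove the following statements. *For every $N$, the joint density of the positive levels is proportional to*

$$
\prod_{m<n}(E_m^2-E_n^2)^2\prod_{n}E_n^2\,e^{-E_n^2/2v^2}.\tag{3}
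$$

*As $N\to\infty$, the mean density of states $\rho$ satisfies*

$$
\delta\cdot\rho(E)\longrightarrow 1-\frac{\sin t}{t},\qquad t=2\pi E/\delta,\tag{4}
$$

*locally uniformly in $t$. In the variable $t$, the correlation functions of the positive levels converge locally uniformly to the determinants of the hard-wall kernel*

$$
K(t,t')=\frac{\sin\frac12(t-t')}{\pi(t-t')}-\frac{\sin\frac12(t+t')}{\pi(t+t')}.\tag{5}
$$

*As $N\to\infty$ with $M\ge1$ and $\gamma/\lambda$ fixed,*

$$
\langle g\rangle\longrightarrow\frac{2e^2}{h}\Big[MT-1+T+(1-T)^{M+1}\Big].\tag{6}
$$

Since $(1-T)^{M+1}\le e^{-MT}\le1/MT$, Eq. (6) contains the formula of Ref. [1] together with its error term.

The existing treatments handle the spectrum and the transport separately. The spectral limits are deduced from (3), by asymptotics of orthogonal polynomials [4] or by convergence of Sturm-Liouville operators [5]. That part is already short, and our proof of (3) is the classical one. The nonperturbative treatment of transport is much longer. One replaces the Gaussian ensemble by a Lorentzian one [6,7], passes from the circular ensemble to the Poisson kernel [8], and integrates over the symplectic group. Along this route Béri [8] found the case $M=1$ of (6), and Marciani, Schomerus and Beenakker [9] found $\langle S\rangle$ for all $M$. Our argument replaces that whole chain and gives (4) at the same time.

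Several ideas are borrowed. Uniformity of the reflection phase goes back to a conjecture of Wigner, derived through the Lorentzian ensemble in Refs. [7,10]. Fyodorov and Savin [11] used it to relate reflection to the Green's function of a closed system. Eliminating one state is a familiar way to explain the scalar Cauchy law of a resolvent entry [12]. The vanishing of almost all moments of a random unit quaternion underlies the solution of class C network models [13]. What appears to be new is the direct proof of uniformity with two probes, the closed equation (14), and the explicit form (6) for general $M$.

It is convenient to work with quaternions. Identify the block matrix $\left(\begin{smallmatrix}A&B\\-\bar B&\bar A\end{smallmatrix}\right)$ with $A+Bj$. We write ${\rm Re}$ and ${\rm Im}$ for the scalar and vector parts of a quaternion, $Y\cdot Y'={\rm Re\,tr}\,Y^*Y'$ for the Euclidean product, and ${\rm Sp}(n)$ for the unitary $n\times n$ quaternion matrices. Then $X=i\mathcal H/\lambda$ is an anti-Hermitian $N\times N$ quaternion matrix with weight $e^{-N\|X\|^2}$, invariant under conjugation by ${\rm Sp}(N)$. We call the basis vectors $e_n$ sites, and write $[\,\cdot\,]_L$ for the upper left $L\times L$ corner. By invariance the lead may be attached to the first $M$ sites. If $\Pi$ projects on them, then

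$$
S=\mathbf 1-2a[G]_M,\qquad G=(X+a\Pi)^{-1},\qquad a=\gamma/\lambda.\tag{7}
$$

We put $r=(1-a)/(1+a)$, so that $T=1-r^2$. All the inverses below exist almost surely.

To obtain (3), write $X=V\,{\rm diag}(ix_n)V^*$ with $0<x_1<\dots<x_N$, so that $E_n=\lambda x_n$. The matrix $V\in{\rm Sp}(N)$ is unique up to diagonal complex phases. An infinitesimal rotation with $(m,n)$ entry $c+c'j$, where $c,c'\in\mathbb C$, changes that entry of ${\rm diag}(ix_n)$ by $i(x_n-x_m)c-i(x_m+x_n)c'j$. The Jacobian therefore has a factor $(x_m^2-x_n^2)^2$ for each $m<n$. It also has a factor $4x_n^2$ for each $n$, since only $c'$ occurs on the diagonal. This proves (3).

We shall use two elementary facts. First, suppose that the Hermitian part of $A$ is at least $c>0$ times the projector $Q$ on the first $L$ sites. Then $\|[A^{-1}]_L\|\le1/c$, because $A\psi=u=Qu$ implies $c|Q\psi|^2\le{\rm Re}\,\psi^*u\le|Q\psi||u|$. Second, if the joint law of two anti-Hermitian $n\times n$ matrices $Y,Y'$ is invariant under conjugation, then

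$$
\langle Y\cdot Y'\rangle=\tfrac13\,n(2n+1)\,\langle Y_{11}\cdot Y'_{11}\rangle.\tag{8}
$$

Indeed, ${\rm Sp}(n)$ acts irreducibly on its Lie algebra, so each of the $n(2n+1)$ orthonormal directions contributes equally. Three of them lie in the $(1,1)$ entry.

Two limits $N\to\infty$ will be treated together. In the *open* case, $M$ and $a$ are fixed. In the *closed* case, $M=N$ and $r=e^{-s/2N}$ with $s>0$ fixed. Then $a=\tanh(s/4N)\to0$, and $G=(X+a)^{-1}$ is the Green's function of the isolated dot at an imaginary energy of the order of $\delta$.

Write $1/G_{11}=z+a$. By the Schur complement formula, $z$ does not depend on the coupling at site 1, and ${\rm Re}\,z\ge0$. If that one coupling is reset to the ideal value 1, the reflection amplitude becomes $w=(z-1)/(z+1)$, with $|w|\le1$. Eliminating $z$ gives

$$
S_{11}=r+T\xi,\qquad \xi=\frac{w}{1+rw}.\tag{9}
$$

The central claim is the following. *In both cases, every subsequential limit of the law of $w$ is invariant under $w\mapsto wq$ for all unit quaternions $q$.*

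To prove it, reset the coupling at site 2 to the ideal value as well. This turns $X+a\Pi$ into

$$
A=X+{\rm diag}(1,1,a,\dots,a,\eta,\dots,\eta),
$$

where the entries $\eta$ begin after site $L$. In the open case $L=\max(M,2)$ and $\eta=0$. In the closed case $L=2$ and $\eta=a\to0$. The reflection matrix of the two probes, $U=\mathbf 1-2[A^{-1}]_2$, is bounded, and its law is invariant under conjugation by ${\rm Sp}(2)$.

Now split off site 1:

$$
A=\begin{pmatrix}1+X_{11}&-b^*\\ b&B\end{pmatrix},\qquad b=\beta f+b'.
$$

Here $b'$ is supported on sites $2,\dots,L$, the unit vector $f$ is supported on the later sites, and $\beta>0$. The entries of $b$ are independent Gaussians of mean square $1/N$, independent of $B$. Hence $X_{11}\to0$, $b'\to0$ and $\beta\to1$ in probability. It follows that $A$ differs from

$$
\tilde A=\begin{pmatrix}\beta^2/(1-\eta)&-\beta f^*\\ \beta f&B\end{pmatrix}
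$$

only in the $L\times L$ corner, and there by $o(1)$ in probability. The corner bound and the resolvent identity give $[A^{-1}]_2=[\tilde A^{-1}]_2+o(1)$.

The Schur complement of the first entry of $\tilde A$ is $B+(1-\eta)ff^*$. Its Hermitian part acts as the identity on the plane spanned by $f$ and $e_2$. Thus *removing the probed site leaves an ideal probe at $f$*. Let $G'$ be the inverse of this Schur complement, and put $U'=\mathbf 1-2(f,e_2)^*G'(f,e_2)$. Given $f$, rotations of that plane preserve the law of $G'$. So $U'$ is also bounded, with a conjugation-invariant law. Block inversion gives

$$
[\tilde A^{-1}]_2=\begin{pmatrix}1-f^*G'f&f^*G'e_2\\-e_2^*G'f&e_2^*G'e_2\end{pmatrix}+o(1),
$$

which says that

$$
U=U'R+o(1),\qquad R={\rm diag}(-1,1).\tag{10}
$$

Pass to a subsequence along which $U$ converges in law. Denote the limit again by $U$, and equality in law by $\sim$. By (10), both $U$ and $UR$ have conjugation-invariant laws. For any conjugate $R'=VRV^*$ of $R$ we therefore have

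$$
UR'=V(V^*UV)RV^*\sim V(UR)V^*\sim UR .
$$

Hence $UR'R''\sim U$ for any two conjugates $R',R''$.

The matrices $R_q=\left(\begin{smallmatrix}0&q\\ \bar q&0\end{smallmatrix}\right)$ with $|q|=1$ are such conjugates. We have $R_qR_1={\rm diag}(q,\bar q)$. Every unit quaternion can also be written as $q=-uu'$ with imaginary units $u,u'$, and then $R_uR_{u'}={\rm diag}(q,q)$. Multiplying these matrices gives ${\rm diag}(q^2,1)$ and ${\rm diag}(1,q^2)$. So $U\,{\rm diag}(q,q')\sim U$ for all unit quaternions $q,q'$.

Finally, restore the original coupling at site 2. The rank-one resolvent formula gives, at finite $N$,

$$
w=U_{11}-r_2\,U_{12}(1+r_2U_{22})^{-1}U_{21},\tag{11}
$$

where $r_2=r$ if $M\ge2$ and $r_2=1$ if $M=1$. In the limit $U_{22}\sim U_{22}q'$, so the denominator is almost surely nonzero and (11) passes to the limit in law. Multiplying the first column of $U$ on the right by $q$ replaces $w$ by $wq$. The claim is proved.

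A uniform phase expresses all the moments we need through the reflection probability $p=\langle|w|^2\rangle$. In both cases, as $N\to\infty$,

$$
\langle{\rm Re}\,\xi\rangle=\tfrac12rp+o(1),\qquad
\langle({\rm Re}\,\xi)^2\rangle=\tfrac14p+o(1),\qquad
\langle|{\rm Im}\,\xi|^2\rangle=\tfrac34p+o(1).\tag{12}
$$

It suffices to check this along subsequences on which $w$ converges in law. We first do so for the limit, conditionally on $|w|$. There $w$ is conjugate to $|w|e^{i\theta}$, where $\theta$ has density $\frac2\pi\sin^2\theta=\frac1\pi(1-\cos2\theta)$ on $[0,\pi]$. For $n\ge1$ the mean of ${\rm Re}\,w^n$ is therefore zero, except that it is $-|w|^2/2$ for $n=2$. If $\tau=r|w|$ has modulus less than 1, the series $\xi=w-rw^2+\cdots$ and $\xi^2=w^2+\cdots$ give

$$
\langle{\rm Re}\,\xi\rangle=\tfrac12r|w|^2,\qquad\langle{\rm Re}(\xi^2)\rangle=-\tfrac12|w|^2 .
$$

The series $\sin\theta/|1+\tau e^{i\theta}|^2=\sum_{n\ge1}(-\tau)^{n-1}\sin n\theta$ gives $\langle|\xi|^2\rangle=|w|^2$. All three identities extend to $|\tau|=1$ by dominated convergence, since $|\xi|\sin\theta\le1$. They are equivalent to (12) without error terms.

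It remains to see that the moments converge. In the open case this is clear, because $|\xi|\le1/(1-|r|)$. In the closed case write $G_{11}=y+x$, with scalar part $y$ and vector part $x$. By (7) and (9),

$$
G_{11}=\frac1{1+a}-\frac{2\xi}{(1+a)^2}.
$$

The limit is $1-2\xi$ with $r=1$, for which $\langle y\rangle=\langle y^2\rangle=1-p$ and $\langle|x|^2\rangle=3p$. In particular, the limit has $\langle3y^2+|x|^2\rangle=3$. At finite $N$, integrate by parts in the three components of $X_{11}$, each of variance $1/2N$:

$$
-2N\langle X_{11}\cdot x\rangle=\sum_{u=i,j,k}\langle u\cdot(G_{11}uG_{11})\rangle=\langle3y^2+|x|^2\rangle .
$$

Apply (8) to $X$ and $Y=(G-G^*)/2$. Since $-X\cdot Y=\sum_n x_n^2/(a^2+x_n^2)\le N$, we get

$$
\langle3y^2+|x|^2\rangle\le\frac{6N}{2N+1}<3.\tag{13}
$$

Fatou's lemma, applied separately to $y^2$ and $|x|^2$, now forces both second moments to converge to those of the limit. The first moment then converges too, and (12) is proved.

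To determine $p$, we vary the coupling. For $r\ne0$ write $r=\pm e^{-s/2M}$, keep the sign fixed, and define $D(s)$ by

$$
\langle{\rm Re}\,S_{11}\rangle=r\,(1+D/2M).
$$

Since $MT\le s$, Eqs. (9) and (12) give $D=MTp+o(1)$.

By (7), $S=(Z-a)(Z+a)^{-1}$, where $Z=([X^{-1}]_M)^{-1}$ is anti-Hermitian and independent of $a$. Hence $S$ is unitary and $T\,\partial_rS=\mathbf 1-S^2$. The real trace of the right-hand side is $\frac12\|S-S^*\|^2$. The law of $S$ is invariant under conjugation by ${\rm Sp}(M)$, so (8) gives

$$
\partial_r\langle{\rm Re}\,S_{11}\rangle=\tfrac23(2M+1)\,T\,\langle|{\rm Im}\,\xi|^2\rangle .
$$

The left-hand side equals $1+D/2M-D'$. We thus have, exactly at finite $N$,

$$
D'+D-1=\Big(1+\frac1{2M}\Big)\Big(D-\tfrac43MT\,\langle|{\rm Im}\,\xi|^2\rangle\Big).\tag{14}
$$

By (12), the right-hand side tends to zero for each $s$. It is bounded on compact subsets of $s>0$, uniformly in $N$, by $|\xi|\le1/(1-|r|)$ in the open case and by (13) in the closed case. Therefore the increment of $e^s(D-1)$ between any $s_0>0$ and $s$ tends to zero. Also $\limsup_N|D(s_0)|\le s_0$, because $p\le1$. Letting $s_0\to0$, we obtain in both cases

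$$
MTp\longrightarrow1-e^{-s}.\tag{15}
$$

Consider the isolated dot first. In the closed case $NT\to s$, so (15) gives $p\to(1-e^{-s})/s$. Let $\nu_N(t)$ denote the left-hand side of (4), and note that the level $E_n$ lies at $t=4Nx_n$. With $s_N=4Na\to s$,

$$
\frac1\pi\int_{\mathbb R}\frac{s_N\,\nu_N(t)\,dt}{s_N^2+t^2}
=\frac1N\Big\langle\sum_n\frac{a}{a^2+x_n^2}\Big\rangle
=\langle y\rangle\longrightarrow1-\frac{1-e^{-s}}s.\tag{16}
$$

Replacing $s_N$ by $s$ changes the positive integrand by a uniform factor $1+o(1)$. The limit is the same integral taken with $1-\sin t/t$ in place of $\nu_N$, as one sees from $\sin t/t=\int_0^1\cos(ut)\,du$.

These integrals determine the limit. The even measures $\nu_N(t)\,dt/(1+t^2)$ have bounded mass. The closed span of the test functions $(1+t^2)/(s^2+t^2)$ contains every power of $1/(1+t^2)$, by differentiation in $s^2$ at $s=1$. The Weierstrass theorem then proves (4) in the sense of measures. Eq. (3) has not been used for this.

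The density in turn determines the correlations. Let $\phi_1,\dots,\phi_N$ be the lowest odd eigenfunctions of $-\partial_t^2+(t/16N)^2$, real and normalized on $t>0$. Their eigenvalues are less than $1/4$. In the variable $t$, Eq. (3) is proportional to the squared Slater determinant of these functions. The correlation functions are therefore the determinants of $K_N(t,t')=\sum_n\phi_n(t)\phi_n(t')$ [14], and $K_N(t,t)=\nu_N(t)/2\pi$.

Every normalized combination $\phi$ of the $\phi_n$ has $\phi(0)=0$ and $\int_0^\infty|\phi'|^2\le1/4$. Hence the vector $(\phi_n(t))_n$ vanishes at $0$ and is Hölder continuous, uniformly in $N$. The kernels $K_N$ are thus locally bounded and equicontinuous. They also satisfy

$$
(\partial_t^2-\partial_{t'}^2)K_N=(16N)^{-2}(t^2-t'^2)K_N .
$$

Any locally uniform limit solves the wave equation in the sense of distributions and vanishes at $t'=0$. It therefore has the form $F(t+t')-F(t-t')$. Its diagonal is known from (16), which fixes $F$ up to a constant. This proves (5), and (4) with locally uniform convergence.

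We now attach the lead. The trace in (2) is the sum of the squared $j$- and $k$-components of all entries of $S$. Conjugation by ${\rm diag}(q,1,\dots,1)$ rotates ${\rm Im}\,S_{11}$ in three dimensions, and each other entry of the first row in four. That row has unit length, and all rows contribute equally, so

$$
\langle{\rm Tr}\,S_{\rm hp}^\dagger S_{\rm hp}\rangle
=M\Big[\tfrac23\langle|{\rm Im}\,S_{11}|^2\rangle+\tfrac12\langle1-|S_{11}|^2\rangle\Big].
$$

By (9) and (12), the two averages are $\frac34T^2p$ and $T(1-p)$, up to $o(1)$. Hence

$$
\langle g\rangle=\frac{2e^2}{h}\,\big[MT-(1-T)\,MTp\big]+o(1).\tag{17}
$$

For $T=1$ this is already (6). For $T<1$, insert (15) with $e^{-s}=(1-T)^M$. This completes the proof.

Three known limits provide a check. In units of $2e^2/h$, Eq. (6) gives $M$ at $T=1$, and $MT-1+e^{-MT}$ for $T\to0$ at fixed $MT$, both as in Ref. [1]. For $M=1$ it gives $T^2$, as in Ref. [8].

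In conclusion, the link between depletion and weak localization proposed in Ref. [1] is exact in the large-$N$ Gaussian model. The smoothed density of states of the closed dot is reduced by the fraction $p$, and the conductance of the open dot by the fraction $(1-T)p$. In both cases $p$ is given by (15). These are statements about the random-matrix model, with $N\to\infty$ taken at fixed $M$ for the conductance. Its applicability to a physical billiard is an assumption that we have not examined.

---

[1] A. Altland and M. R. Zirnbauer, Phys. Rev. Lett. **76**, 3420 (1996); arXiv:cond-mat/9508026.

[2] A. Altland and M. R. Zirnbauer, Phys. Rev. B **55**, 1142 (1997).

[3] This normalization agrees with the covariance, the joint density and the level spacing stated in Ref. [1]. The matrix weight printed there has $2v^2$ in place of $4v^2$.

[4] T. Nagao and K. Slevin, J. Math. Phys. **34**, 2075 (1993).

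[5] F. Bornemann, SIGMA **12**, 083 (2016); arXiv:1104.0153.

[6] P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995). For a direct treatment of the unitary class, see Y. V. Fyodorov, B. A. Khoruzhenko and A. Nock, arXiv:1304.4368.

[7] M. Marciani, P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. B **90**, 045403 (2014), Appendix A.

[8] B. Béri, Phys. Rev. B **79**, 214506 (2009); arXiv:0902.2164.

[9] M. Marciani, H. Schomerus and C. W. J. Beenakker, Physica E **77**, 54 (2016); arXiv:1506.05995. Their Eq. (B7) is the circular-ensemble form of the open case of our Eq. (15).

[10] P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Waves Random Media **9**, 91 (1999); arXiv:cond-mat/9809022.

[11] Y. V. Fyodorov and D. V. Savin, JETP Lett. **80**, 725 (2004); arXiv:cond-mat/0409084.

[12] J.-P. Bouchaud and M. Potters, arXiv:1809.02205. For general rigorous results on the scalar Cauchy law, see M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

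[13] I. A. Gruzberg, A. W. W. Ludwig and N. Read, Phys. Rev. Lett. **82**, 4524 (1999); E. J. Beamond, J. Cardy and J. T. Chalker, Phys. Rev. B **65**, 214301 (2002).

[14] For real orthonormal functions $\phi_1,\dots,\phi_N$, the density $(\det[\phi_n(t_m)])^2/N!$ has $\ell$-point correlation functions $\det[K_N(t_m,t_n)]_{m,n\le\ell}$. See M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004), Chap. 5.
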